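# The price of finite communication speed in LMI-based distributed $\mathscr H_2$ control of strictly causal networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dissipativity-based linear matrix inequalities (LMIs) certify a bound $\gamma$ on the $\mathscr H_2$ norm that a distributed controller can achieve. The certified controller may, however, pass information across the whole network within one sample. We ask what the certificate is worth when information travels only $v$ edges per sample. For discrete-time plants whose interconnection outputs and measurements depend on the local state only, let $\kappa(v)$ be the worst-case ratio of the best squared norm at speed $v$ to $\gamma^2$, with controller order and message size unrestricted. At the speed of the plant itself, $v=1$, this ratio is infinite. For every $v>1$ it is finite and within a factor $e$ of $\lceil (v+1)/(v-1)\rceil$, with no assumption on the graph, the dimensions or the stability margins. We determine it exactly for every odd integer $v\ge3$ and show that $\kappa(v)=1+\pi^2/(4v^2)+O(v^{-3})$. For these plants, three communication rounds per sample give a norm below $1.112\gamma$, and no fixed number of rounds always attains $\gamma$.

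## 1. Introduction

Distributed control is attractive for large interconnected systems because each local controller communicates only with its neighbours. In a sampled implementation every exchange takes time, so the number of exchanges per sample matters as well as the communication graph.

Langbort et al. (2004) used dissipativity to obtain convex conditions for distributed $\mathscr H_\infty$ control over an arbitrary graph. Steentjes et al. (2020) derived LMIs of this type for the discrete-time $\mathscr H_2$ problem and solved them for up to $10^4$ oscillators. Their local controllers have a direct feedthrough $(A_i^{\mathrm{SS}})_{\mathcal C}$ from incoming to outgoing messages. The controller network may therefore contain algebraic loops, and an input may depend on the current measurement of an arbitrarily distant subsystem. This is allowed even when, as in their oscillator network, signals in the plant cross only one edge per sample.

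Communication delays have mostly been handled by changing the synthesis problem. Chandra et al. (2009) impose robustness to small delays, Farhood et al. (2015) include latency in the model, and Vamsi and Elia (2016) optimize over controllers realizable on a strictly causal network. If the controller communicates at least as fast as the plant, the problem is convex (Bamieh and Voulgaris, 2005; Rotkowitz and Lall, 2006), and Lamperski and Doyle (2015) solve its $\mathscr H_2$ version for a given plant. Wang et al. (2019) study the effect of the speed numerically.

The closest a priori guarantees are those of Shin et al. (2023) and Zhou and Matias (2026). They bound the loss relative to centralized control for state feedback, assuming uniform stabilizability and detectability and subexponential graph growth. Their constants depend on these data.

In this paper we ask how much of the certified output-feedback performance survives at a finite speed. The benchmark is the LMI bound $\gamma$ instead of the centralized optimum, and for strictly causal plants the worst-case loss then depends on the speed alone. Matching the speed of the plant suffices for convexity but guarantees no multiple of $\gamma$. Every higher speed guarantees a universal multiple, and we find the best one for each odd number $r\ge3$ of rounds. To our knowledge, neither this threshold nor a plant-independent bound of this kind was known.

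The proof splits the state according to how far each subsystem would have to look in order to know it. This reduces every graph to a line. Orthogonal decompositions by information are familiar from team theory (Ho and Chu, 1972; Lamperski and Lessard, 2015). On the line we use a quadratic partition of unity, as in IMS localization (Simon, 1983) and the factorization of Schur multipliers (Paulsen, 2002). The worst-case plants exploit the fact that the contractive completion of Parrott (1978) cannot always be taken to be zero.

Section 2 defines the plants, the LMIs and the speed of a controller. Section 3 proves the upper and lower bounds and gives a construction procedure. Section 4 evaluates the bounds, and Section 5 concludes.

### Basic nomenclature

We write $|x|_W^2=x^\top Wx$, and $\|x\|_W^2=\mathrm E\,x^\top Wx$ for a random vector, omitting $W=I$. Vertical stacking is denoted by $\operatorname{col}$ and the pseudoinverse by $M^\dagger$. A contraction has spectral norm at most one.

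Every entry of a signal belongs to a vertex of a graph with distance $\operatorname{dist}$. A matrix $M$ between such signals has blocks $M_{ij}$. It is *block diagonal* if $M_{ij}=0$ for $i\neq j$, and *local* if $M_{ij}=0$ for $\operatorname{dist}(i,j)>1$.

## 2. Preliminaries

Let $G$ be an undirected graph with $L$ vertices. Vertex $i$ carries the subsystem

$$
\begin{pmatrix}x_i(k+1)\\ o_i(k)\\ z_i(k)\\ y_i(k)\end{pmatrix}
=\underbrace{\begin{pmatrix}
A_i^{\mathrm{TT}}&A_i^{\mathrm{TS}}&B_i^{\mathrm Td}&B_i^{\mathrm Tu}\\
A_i^{\mathrm{ST}}&A_i^{\mathrm{SS}}&0&B_i^{\mathrm Su}\\
C_i^{z\mathrm T}&C_i^{z\mathrm S}&D_i^{zd}&D_i^{zu}\\
C_i^{y\mathrm T}&C_i^{y\mathrm S}&0&0
\end{pmatrix}}_{=:\Sigma_i}
\begin{pmatrix}x_i(k)\\ s_i(k)\\ d_i(k)\\ u_i(k)\end{pmatrix},\tag{1}
$$

with state $x_i$, disturbance $d_i$, control input $u_i$, performance output $z_i$ and measurement $y_i$. The interconnection variables have one block for each neighbour $j$ and satisfy $s_{ij}=o_{ji}$. The zero blocks in (1) are the assumptions of Steentjes et al. (2020). Measurement noise can be included through additional local states.

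**Definition 2.1.** The plant is *strictly causal* if $A_i^{\mathrm{SS}}=0$, $B_i^{\mathrm Su}=0$ and $C_i^{y\mathrm S}=0$ for all $i$.

Eliminating $s$ and $o$ from a strictly causal plant gives

$$
x(k+1)=Ax+Bu+B_dd,\qquad z=Cx+Du+D_dd,\qquad y=Hx,\tag{2}
$$

where $A$ and $C$ are local and the other matrices are block diagonal. Conversely, every such system has the form (1), with $o_{ij}=x_i$.

**Definition 2.2.** A finite-order linear controller $u(k)=\sum_{\tau\ge0}K(\tau)y(k-\tau)$ has *speed* $v\ge1$ if

$$
K_{ij}(\tau)=0\quad\text{whenever}\quad \operatorname{dist}(i,j)>v(\tau+1).
$$

The infimum of the squared closed-loop $\mathscr H_2$ norm from $d$ to $z$, over internally stabilizing controllers of speed $v$, is denoted by $J_v$.

An integer speed $r$ corresponds to $r$ exchanges between neighbours in each sample. A controller of the form used by Steentjes et al. (2020) has speed one if all $(A_i^{\mathrm{SS}})_{\mathcal C}$ vanish, whatever its order and channel dimensions.

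### 2.1 Controller existence conditions

A family of quadratic forms is *neutral* if $\sigma_{ij}(a,b)=-\sigma_{ji}(b,a)$ on every edge. We call $\gamma>0$ *feasible* if the LMIs of Steentjes et al. (2020, Proposition 3.2) have a solution. Written with quadratic forms, they ask for symmetric $X_i,Y_i$, scalars $\alpha_i,\beta_i>0$ and neutral families $\sigma,\tilde\sigma$ with three properties. First,

$$
\begin{pmatrix}X_i&I\\ I&Y_i\end{pmatrix}\succ0,\qquad
\sum_i\operatorname{trace}\big((B_i^{\mathrm Td})^\top X_iB_i^{\mathrm Td}+(D_i^{zd})^\top D_i^{zd}\big)<\gamma^2.\tag{3}
$$

Second, if $\operatorname{col}(x_i^+,o_i,z_i,0)=\Sigma_i\operatorname{col}(x_i,s_i,d_i,0)$ with $(x_i,s_i,d_i)\neq0$, then

$$
|x_i^+|_{X_i}^2-|x_i|_{X_i}^2+|z_i|^2-\alpha_i|d_i|^2<\sum_j\sigma_{ij}(s_{ij},o_{ij}).\tag{4}
$$

Third, if $\operatorname{col}(\tilde x_i,\tilde s_i,\tilde d_i,0)=\Sigma_i^\top\operatorname{col}(p_i,\tilde o_i,\zeta_i,0)$ with $(p_i,\tilde o_i,\zeta_i)\ne0$, then

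$$
|\tilde x_i|_{Y_i}^2-|p_i|_{Y_i}^2+\beta_i|\tilde d_i|^2-|\zeta_i|^2<\sum_j\tilde\sigma_{ij}(\tilde o_{ij},\tilde s_{ij}).\tag{5}
$$

In (5) we read the $(4,3)$ block of their matrix $S_i$ as $(C_i^{z\mathrm S})^\top$, as its dimensions require.

**Definition 2.3.** The *price of speed* $v$ is $\kappa(v):=\sup J_v/\gamma^2$. The supremum is over all graphs, all strictly causal plants and all feasible $\gamma$.

The function $\kappa$ is non-increasing. We use the LMIs through the following global inequalities.

**Proposition 2.4.** If $\gamma$ is feasible for a strictly causal plant, then there are block-diagonal matrices $X\succ P\succ0$ such that

$$
\gamma_0^2:=\operatorname{trace}(B_d^\top XB_d+D_d^\top D_d)<\gamma^2,\tag{6}
$$

$$
|Ax|_X^2+|Cx|^2<|x|_X^2\quad\text{for } 0\ne x\in\ker H,\tag{7}
$$

$$
\min_u\big(|Ax+Bu|_P^2+|Cx+Du|^2\big)<|x|_P^2\quad\text{for } x\neq0.\tag{8}
$$

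If $G$ is a path, the converse holds.

**Proof.** Put $X=\operatorname{diag}X_i$ and $P=\operatorname{diag}Y_i^{-1}$. Then (3) is equivalent to $X\succ P\succ0$ together with (6).

Impose $s_{ij}=o_{ji}$ and $d=0$. Then $s$ is a linear function of $x$, and the right sides of (4) sum to zero. The sum of the left sides is negative definite exactly when (7) holds.

Likewise, impose $\tilde o_{ij}=\tilde s_{ji}$. Then $\tilde o$ is a linear function of $(p,\zeta)$, and the right sides of (5) sum to zero. Without the non-negative $\beta_i$ terms, the sum of the left sides is negative definite exactly when

$$
|A^\top p+C^\top\zeta|_{P^{-1}}^2<|p|_{P^{-1}}^2+|\zeta|^2
$$

for all $(p,\zeta)\ne0$ with $B^\top p+D^\top\zeta=0$.

Let $R$ be the orthogonal projector onto $(\operatorname{im}\operatorname{col}(P^{1/2}B,D))^\perp$, and let $M_P:=R\operatorname{col}(P^{1/2}A,C)$. In the variable $\operatorname{col}(P^{-1/2}p,\zeta)\in\operatorname{im}R$, the last inequality says that $P^{-1/2}M_P^\top$ has norm less than one. This is (8), whose left side equals $|M_Px|^2$.

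The converse follows from these equivalences and Lemma A.1. ∎

Define the local matrices

$$
F:=-(B^\top PB+D^\top D)^\dagger(B^\top PA+D^\top C),\qquad M_X:=\operatorname{col}(X^{1/2}A,C).
$$

The minimum in (8) is attained at $u=Fx$. Hence $M_P=\operatorname{col}(P^{1/2}A_F,C_F)$ with $A_F:=A+BF$ and $C_F:=C+DF$, and $A_F$ is stable. The matrix $\Gamma:=R\operatorname{diag}(P^{1/2}X^{-1/2},I)$ is a block-diagonal contraction, and

$$
|M_Px|\le|x|_P,\qquad |M_Xx|\le|x|_X\ \text{ if } Hx=0,\qquad M_P=\Gamma M_X.\tag{9}
$$

The next example shows that none of the three conditions in Definition 2.1 can be dropped.

**Example 2.5.** On the path $1,\dots,L$ with $L-1>v$, consider three plants with scalar signals and $x_1(k+1)=d_1$, $y_1=x_1$.

- With $A^{\mathrm{SS}}\ne0$: the value $x_1$ is relayed instantly along the path, and $z_L=x_1+u_L$.
- With $B^{\mathrm Su}\neq0$: $z_1=x_1+u_1$ and $z_i=u_i-u_{i-1}$ for $i>1$.
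- With $C^{y\mathrm S}\ne0$: $x_i(k+1)=d_i$ and $y_i=x_i-x_{i-1}$ for $i>1$, and $z_L=x_L+u_L$.

In each case, the interconnection and the constraint in (4) force $x=0$ and $s=0$. Those in (5) force $\zeta=0$, $\tilde o=0$ and $\tilde x=0$. By Lemma A.1, with $X_i$ small and $Y_i$ large, every $\gamma>0$ is feasible.

Now apply an impulse with all entries of $d(0)$ equal to one. At time one only $y_1$ is nonzero, so $u_L(1)=0$ and the entries of $z(1)$ sum to one. Thus $J_v\ge1/L$, and $J_v/\gamma^2$ is unbounded.

## 3. Distributed $\mathscr H_2$ control at finite speed

In Sections 3.1–3.3 the plant is strictly causal, $\gamma$ is feasible, and $X,P$ are as in Proposition 2.4.

### 3.1 Information-dependent storage functions

Put $K_{\mathrm o}:=X^{-1}H^\top(HX^{-1}H^\top)^\dagger$. Then $\Lambda:=I-K_{\mathrm o}H$ is the $X$-orthogonal projector onto $\ker H$, and both matrices are block diagonal. Consider the observer

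$$
\nu=y-H\xi,\qquad \hat x=\xi+K_{\mathrm o}\nu,\qquad \xi(k+1)=A\hat x+Bu.\tag{10}
$$

The error $\eta=x-\xi$ satisfies $\eta(k+1)=A\Lambda\eta+B_dd$, $\nu=H\eta$ and $x-\hat x=\Lambda\eta$. By (7), $A\Lambda$ is stable.

We use the observer-based Youla form

$$
u=F\hat x+w,\qquad w(k)=\sum_{\tau=0}^{n}Q(\tau)\nu(k-\tau),\tag{11}
$$

where $Q_{ij}(\tau)=0$ for $\operatorname{dist}(i,j)>v(\tau+1)$. The closed loop is

$$
x(k+1)=A_Fx+B(w-F\Lambda\eta)+B_dd,\qquad z=C_Fx+D(w-F\Lambda\eta)+D_dd,\tag{12}
$$

and it is internally stable. The controller has speed $v$. Indeed, after an impulse in $y_j$ at time zero, induction shows that $\xi(k)$ and $\nu(k)$ are supported within distance $vk$ of $j$, and $u(k)$ within distance $v(k+1)$.

To find a good $Q$, let $d(k)$, $k\in\mathbb Z$, be unit white noise, and let $\eta$ and $\nu$ be the stationary error and residual. They do not depend on $u$. For real $\ell$, define the closed subspace of scalar random variables

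$$
\mathcal I_i^\ell(k):=\overline{\operatorname{span}}\{\text{entries of }\nu_j(k-\tau):\ \tau\ge0,\ \operatorname{dist}(i,j)\le\ell+v\tau\}.
$$

Let $\Pi_\ell(k)$ act on a random vector by projecting each entry that belongs to vertex $i$ orthogonally onto $\mathcal I_i^\ell(k)$. Put $\Pi_\ell^\perp=I-\Pi_\ell$. An omitted time argument is $k$.

The projections increase with $\ell$. They commute with block-diagonal matrices, so they are orthogonal for every block-diagonal weight. For $\operatorname{dist}(i,j)\le1$ we have $\mathcal I_j^\ell\subseteq\mathcal I_i^{\ell+1}$. Every local matrix $M$ therefore satisfies

$$
\Pi_\ell M\Pi_{\ell+1}^\perp=0,\qquad \Pi_{\ell+1}^\perp M\Pi_\ell=0.\tag{13}
$$

The definition also gives

$$
\operatorname{im}\Pi_{\ell+v}(k)\subseteq\operatorname{im}\Pi_\ell(k+1).\tag{14}
$$

Thus, on any graph, the plant moves a signal by at most one level $\ell$ per sample, while communication lowers every level by at least $v$.

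Consider the auxiliary trajectory of (2) and (10) defined by

$$
\xi(0)=0,\qquad x(0)=\eta(0),\qquad u(k)=\Pi_v(k)Fx(k),\quad k\ge0.\tag{15}
$$

Here each vertex applies its best linear estimate of its own part of $Fx$.

If $\xi(k)\in\operatorname{im}\Pi_0(k)$, then also $\hat x(k)\in\operatorname{im}\Pi_0(k)$. By (13) and (14), this gives $\xi(k+1)\in\operatorname{im}\Pi_v(k)\subseteq\operatorname{im}\Pi_0(k+1)$. By induction, $\hat x$ and $Hx=H\xi+\nu$ lie in $\operatorname{im}\Pi_0$ at all times. Hence

$$
H\Pi_\ell^\perp x=0\qquad\text{for }\ell\ge0.\tag{16}
$$

With $x':=Ax+Bu$ and $z':=Cx+Du$, the choice of $u$ gives

$$
\Pi_v\operatorname{col}(P^{1/2}x',z')=\Pi_vM_Px,\qquad
\Pi_v^\perp\operatorname{col}(X^{1/2}x',z')=\Pi_v^\perp M_Xx.\tag{17}
$$

**Proposition 3.1.** Let $c\ge1$. Take finitely many levels $\ell_m$ and block-diagonal matrices $W_m\succeq0$ with $P+\sum_mW_m=cX$, and define

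$$
V(k):=\|x\|_P^2+\sum_m\|\Pi_{\ell_m}^\perp x\|_{W_m}^2 .
$$

Suppose that along (15), for all $k\ge 0$,

$$
\|x'\|_P^2+\sum_m\|\Pi_{\ell_m+v}^\perp x'\|_{W_m}^2+\|z'\|^2\le V(k).\tag{18}
$$

Then some controller (10), (11) achieves an $\mathscr H_2$ norm less than $\sqrt c\,\gamma$.

**Proof.** The entries of $d(k)$ are orthogonal to those of $x'$ and $z'$, and to all $\mathcal I_i^\ell(k)$. By (14) and (18),

$$
V(k+1)+\|z(k)\|^2\le V(k)+c\gamma_0^2 .
$$

Summing over $k$ gives $\|x(T)\|^2=O(T)$ and $\frac1T\sum_{k<T}\|z(k)\|^2\le c\gamma_0^2+V(0)/T$.

We now make the policy time invariant. Let $U$ be the unitary shift $Ud(k)=d(k+1)$ on the closed span of the entries of $d$. The operator $(U-A_F)^{-1}=\sum_{\tau\ge0}A_F^\tau U^{-\tau-1}$ is bounded. Hence

$$
\mathcal Z(w):=C_F(U-A_F)^{-1}\big[B(w-F\Lambda\eta(0))+B_dd(0)\big]+D(w-F\Lambda\eta(0))+D_dd(0)
$$

is a continuous affine function of the random vector $w$.

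The trajectory (15) satisfies (12) with $w(k):=u(k)-F\hat x(k)\in\operatorname{im}\Pi_v(k)$. Put $\bar x=\frac1T\sum_{k<T}U^{-k}x(k)$, and define $\bar w$ and $\bar z$ in the same way. Then $\bar w\in\operatorname{im}\Pi_v(0)$, and averaging (12) yields

$$
(U-A_F)\bar x=B(\bar w-F\Lambda\eta(0))+B_dd(0)+\tfrac1TU\big(x(0)-U^{-T}x(T)\big).
$$

The last term tends to zero, so $\|\mathcal Z(\bar w)-\bar z\|\to0$ as $T\to\infty$. By convexity, $\|\bar z\|^2\le c\gamma_0^2+V(0)/T$. Therefore $\|\mathcal Z(\bar w)\|^2<c\gamma^2$ for large $T$.

The finite sums $w=\sum_\tau Q(\tau)\nu(-\tau)$ allowed in (11) are dense in $\operatorname{im}\Pi_v(0)$, so one of them satisfies the same strict inequality. For this $Q$, the vector $\mathcal Z(w)$ is the stationary closed-loop output at time zero. Its norm is the $\mathscr H_2$ norm. ∎

### 3.2 Speeds above that of the plant

**Proposition 3.2.** Let $v>1$ and $N=\lceil(v+1)/(v-1)\rceil$. Some stabilizing controller of speed $v$ achieves an $\mathscr H_2$ norm less than $\sqrt N\gamma$.

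**Proof.** Take $\ell_m=v+1-m(v-1)$ for $0\le m<N$, so that $0<\ell_{N-1}\le v-1$. Take $W_0=X-P$ and $W_m=X$ for $m\ge1$. Then $c=N$ and

$$
V=\|\Pi_{v+1}x\|_P^2+\sum_{m=0}^{N-1}\|\Pi_{\ell_m}^\perp x\|_X^2 .
$$

By (9), (13) and (16),

$$
\|\Pi_vM_Px\|\le\|\Pi_{v+1}x\|_P,\qquad \|\Pi_\ell^\perp M_Xx\|\le\|\Pi_{\ell-1}^\perp x\|_X\quad(\ell\ge1).
$$

Together with (17), these give

$$
\begin{aligned}
\|x'\|_P^2+\|\Pi_{\ell_0+v}^\perp x'\|_{X-P}^2+\|z'\|^2
&\le\|\Pi_vx'\|_P^2+\|\Pi_v^\perp x'\|_X^2+\|z'\|^2\\
&=\|\Pi_vM_Px\|^2+\|\Pi_v^\perp M_Xx\|^2\\
&\le\|\Pi_{v+1}x\|_P^2+\|\Pi_{\ell_{N-1}}^\perp x\|_X^2 .
\end{aligned}
$$

For $1\le m<N$ we have $\ell_m+v>v$ and $\ell_m+v-1=\ell_{m-1}$, so

$$
\|\Pi_{\ell_m+v}^\perp x'\|_X^2\le\|\Pi_{\ell_m+v}^\perp M_Xx\|^2\le\|\Pi_{\ell_{m-1}}^\perp x\|_X^2 .
$$

Adding these inequalities proves (18). ∎

### 3.3 Odd numbers of rounds

Let $r\ge3$ be odd, $c\geq1$ and $1\le\mu\le\sqrt c$. For even $m$, define the non-decreasing weights

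$$
\lambda_m=1\ \ (m<0),\qquad\lambda_0=\mu,\qquad\lambda_2=c/\mu,\qquad\lambda_m=c\ \ (m\ge4).
$$

For odd $m$ put $\lambda_m=\lambda_{m-r}$, so that $\lambda_m\le\lambda_{m\pm1}$. Define angles $\theta_m\in[0,\pi/2)$ by

$$
\cos^2\theta_m=\frac{\min(\lambda_m,\lambda_{m+1})}{\max(\lambda_m,\lambda_{m+1})}.\tag{19}
$$

With $h(s):=\arctan\sqrt{s-1}$, the angles $\theta_0,\dots,\theta_{r+1}$ are

$$
\begin{aligned}
&h(\mu),\ h(c/\mu),\ h(c/\mu^2),\ h(c/\mu),\ h(\mu)&&(r=3),\\
&h(\mu),\ h(c/\mu),\ h(c/\mu),\ \underbrace{h(c),\dots,h(c)}_{r-4},\ h(c/\mu),\ h(c/\mu),\ h(\mu)&&(r\ge5).
\end{aligned}
$$

Let $\Theta_r(c,\mu)$ be their sum. Its maximum over $\mu$ is continuous and strictly increasing in $c$. This maximum vanishes at $c=1$ and is at least $\Theta_r(c,1)=rh(c)$. There is thus a unique $c_r>1$ with

$$
\max_{1\le\mu\le\sqrt{c_r}}\Theta_r(c_r,\mu)=\frac\pi2.\tag{20}
$$

From now on, $c=c_r$ and $\mu$ is a maximizer in (20). Since $sh'(s)=\frac12\cot h(s)$, we have $\mu\,\partial_\mu\Theta_r=\cot\theta_0-\cot\theta_1-\cot\theta_2$. This is positive near $\mu=1$ and negative near $\mu=\sqrt c$. The maximizer is therefore interior, the angles $\theta_0,\dots,\theta_{r+1}$ are positive, and

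$$
\cot\theta_0=\cot\theta_1+\cot\theta_2.\tag{21}
$$

Put $\phi_m=\theta_0+\dots+\theta_{m-1}$, so that $\phi_0=0$ and $\phi_{r+2}=\pi/2$.

**Proposition 3.3.** For odd $r\geq 3$, some stabilizing controller of speed $r$ achieves an $\mathscr H_2$ norm less than $\sqrt{c_r}\,\gamma$.

**Proof.** We apply Proposition 3.1 with $v=r$, the levels $-2,0,2$, and the positive semidefinite weights

$$
(\mu-1)P,\qquad (c/\mu)X-\mu P,\qquad (c-c/\mu)X.
$$

Define the projections

$$
\Delta_m=\begin{cases}\Pi_m,&m=-2,-1,\\ \Pi_m-\Pi_{m-2},&0\le m\le r+2,\\ \Pi_{m-2}^\perp,&m=r+3,\,r+4.\end{cases}
$$

Those with even index are mutually orthogonal and sum to the identity, and so do those with odd index. In the sums below, $n$ is even and $m$ is odd. By (13), a local matrix $M$ satisfies $\Delta_mM\Delta_n=0$ unless $|m-n|=1$.

The storage function is

$$
V=\sum_{n\le0}\lambda_n\|\Delta_nx\|_P^2+\sum_{n\ge2}\lambda_n\|\Delta_nx\|_X^2 .
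$$

By (17) and $\lambda_m\ge1$, the left side of (18) is at most

$$
\sum_{m\le r}\lambda_m\|\Delta_mM_Px\|^2+\sum_{m>r}\lambda_m\|\Delta_mM_Xx\|^2.\tag{22}
$$

Choose unit vectors $g_{-2},\dots,g_{r+4}\in\mathbb R^4$ with angle $\theta_j$ between $g_j$ and $g_{j+1}$, as follows. For $0\le j\le r+2$ take $g_j=(\cos\phi_j,0,\sin\phi_j,0)$. Continue in the plane of the first two coordinates for $j<0$, and in the plane of the last two for $j>r+2$. Put

$$
\chi_a=\sum_n\sqrt{\lambda_n}\,[g_n]_a\,\Delta_nx,\qquad a=1,\dots,4.
$$

Only indices $n\ge2$ contribute to $\chi_3$ and $\chi_4$, so $H\chi_3=H\chi_4=0$ by (16).

For $|m-n|=1$, (19) gives $\sqrt{\lambda_n}\,g_m^\top g_n=\sqrt{\lambda_m}$. Every local $M$ therefore satisfies

$$
\sqrt{\lambda_m}\,\Delta_mMx=\sum_{a=1}^4[g_m]_a\,\Delta_mM\chi_a .
$$

For $m\le r$, take $M=M_P$. The Cauchy–Schwarz inequality and $M_P=\Gamma M_X$ give

$$
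\lambda_m\|\Delta_mM_Px\|^2\le\sum_{a=1,2}\|\Delta_mM_P\chi_a\|^2+\sum_{a=3,4}\|\Delta_mM_X\chi_a\|^2 .
$$

For $m>r$, the first two entries of $g_m$ vanish, so

$$
\lambda_m\|\Delta_mM_Xx\|^2\le\sum_{a=3,4}\|\Delta_mM_X\chi_a\|^2 .
$$

Summing over $m$ and using (9), we bound (22) by

$$
\sum_{a=1,2}\|\chi_a\|_P^2+\sum_{a=3,4}\|\chi_a\|_X^2\le V.
$$

The last step uses the orthogonality of the $\Delta_nx$ and $P\prec X$. This proves (18). ∎

### 3.4 Worst-case plants

The lower bounds come from plants in which a disturbance reaches each actuator before news of it does.

**Lemma 3.4.** Let $v\geq1$, and let $M_0,\dots,M_{T-1}$ be local matrices of compatible sizes on the path with vertices $0,\dots,L-1$. Suppose that each $M_t$ becomes a contraction under either one of the following operations:

- deleting its columns at the vertices $\le vt$;
- deleting its rows at the vertices $>v(t+1)$.

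Then $\kappa(v)\ge|M_{T-1}\cdots M_0\,b|^2$ for every unit vector $b$.

**Proof.** After padding with zeros, all matrices are square, with the same number of coordinates at every vertex. Order the coordinates along the path, and let $b_0$ be the first basis vector. Write $b=M_{-1}\cdots M_{-S}\,b_0$, where each factor rotates two consecutive coordinates and is thus local.

Consider the strictly causal plant with state $(x^{-S},\dots,x^T)$ and

$$
x^{-S}(k+1)=b_0d(k),\qquad x^{t+1}(k+1)=M_tx^t(k)+u^t(k),\qquad z=x^T .
$$

For $0\le t<T$, the input $u^t$ is free at the vertices $>v(t+1)$ and zero elsewhere, and the entries of $x^t$ at the vertices $\le vt$ are measured. There are no other inputs or measurements.

For $\rho>1$, let $P$ equal $\rho^{T+1-t}I$ on $x^t$, and let $X=\rho P$. The column hypothesis gives (7), and the row hypothesis gives (8). Since $\gamma_0^2=\rho^{T+S+2}$, Proposition 2.4 shows that every $\gamma>1$ is feasible.

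Apply a unit impulse at time $-S-1$. In open loop only $x^k$ is nonzero at time $k$. Thus $y(k)$ vanishes for $k<0$ and is supported on the vertices $\le vk$ for $k\ge0$.

Now close the loop with a controller of speed $v$. Induction on $k\ge0$ shows that $y(k)$ and the deviation of $x(k)$ from its open-loop value are supported on the vertices $\le vk$, and that $u(k)$ is supported on the vertices $\le v(k+1)$. Hence $u^t(t)=0$ for all $t$, and $z(T)=M_{T-1}\cdots M_0\,b$. It follows that $J_v\ge|z(T)|^2$. ∎

Combining this lemma with the upper bounds gives the main result.

**Theorem 3.5.** For strictly causal plants, the price of speed satisfies the following.

1. $\kappa(1)=\infty$.
2. For $v>1$ and $N=\lceil(v+1)/(v-1)\rceil$,
$$
N/e<N(1-1/N)^{N-1}\le\kappa(v)\le N .
$$
3. For every odd integer $r\ge3$, $\kappa(r)$ equals the solution $c_r$ of (20).

All lower bounds hold already on path graphs.

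**Proof.** The upper bounds are Propositions 3.2 and 3.3.

*Lower bounds in 1 and 2.* Let $T=N-2$, $p=\sqrt{1-1/N}$ and $q=\sqrt{1/N}$. For $0\le t<T$, let $M_t$ have the three nonzero entries

$$
[M_t]_{t+1,t}=p,\qquad [M_t]_{t+1,t+2}=q,\qquad [M_t]_{t+3,t+2}=p .
$$

Deleting column $t$ or row $t+3$ leaves a contraction. Clearly $t\le vt$. Also $t+3>v(t+1)$, because $(N-2)(v-1)<2$. Lemma 3.4 therefore applies.

The nonzero part of the product is

$$
p^T\begin{pmatrix}1&T/\sqrt{T+1}\\0&1\end{pmatrix}.
$$

Its singular values are $p^T(T+1)^{\pm1/2}$, so $\kappa(v)\ge p^{2T}(T+1)=N(1-1/N)^{N-1}$. For $v=1$ the construction works with every $N$, which proves 1.

*Lower bound in 3.* Use the weights and angles of Section 3.3. Define $\psi_0,\dots,\psi_{r+2}>0$ by

$$
\psi_0^2=\cot\theta_0,\qquad\psi_m^2=\cot\theta_{m-1}+\cot\theta_m\ \ (1\le m\le r+1),\qquad\psi_{r+2}^2=\cot\theta_{r+1}.
$$

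Let $\Omega$ be the symmetric tridiagonal matrix with zero diagonal and

$$
\Omega_{m,m+1}=(\psi_m\psi_{m+1}\sin\theta_m)^{-1},\qquad 0\le m\le r+1 .
$$

For $1\le m\le r+1$ we have, with $\mathrm i$ the imaginary unit,

$$
\sum_n\Omega_{mn}\psi_ne^{\mathrm i\phi_n}
=\frac{e^{\mathrm i\phi_m}}{\psi_m}\left(\frac{e^{-\mathrm i\theta_{m-1}}}{\sin\theta_{m-1}}+\frac{e^{\mathrm i\theta_m}}{\sin\theta_m}\right)
=\psi_me^{\mathrm i\phi_m}.
$$

At $m=0$ and $m=r+2$ one term in the bracket is absent. The outer expressions then still have equal real parts at $m=0$, and equal imaginary parts at $m=r+2$.

Consequently, $\Omega$ without index $0$ has the positive eigenvector $(\psi_m\sin\phi_m)$ with eigenvalue one. Likewise, $\Omega$ without index $r+2$ has the positive eigenvector $(\psi_m\cos\phi_m)$ with eigenvalue one. Both matrices are symmetric and entrywise non-negative, so both have norm one by the Perron–Frobenius theorem.

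Let $\Omega'$ consist of the odd rows and even columns of $\Omega$. It becomes a contraction when column $0$ or row $r+2$ is deleted. Put $a_m=\psi_m/\sqrt{\lambda_m}$. For odd $m$, (19) gives

$$
\sum_n\Omega_{mn}a_n=\frac{\psi_m^2}{\psi_m\sqrt{\lambda_m}}=a_m .
$$

Thus $\Omega'$ maps $(a_0,a_2,\dots,a_{r+1})$ to $(a_1,a_3,\dots,a_{r+2})$.

By (21) and the symmetry $\theta_m=\theta_{r+1-m}$, we have $\psi_0=\psi_2=\psi_r=\psi_{r+2}$. Hence $a_r=a_0$ and $a_{r+2}=a_2$: the last two outputs reproduce the first two inputs. Moreover, the sums of $\psi_m^2$ over even and over odd $m$ both equal $\sum_{m=0}^{r+1}\cot\theta_m$. The remaining outputs and inputs therefore satisfy

$$
\mathcal E:=\sum_{m\text{ odd},\ m\le r-2}a_m^2=c_r\sum_{n\text{ even},\ n\ge4}a_n^2>0.
$$

Now chain $T$ copies of $\Omega'$. Copy $t$ acts at step $t$, with its index $m$ placed at vertex $rt+m$.

- Its outputs $r$ and $r+2$ are the inputs $0$ and $2$ of copy $t+1$, which lie at the same vertices.
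- Its inputs $n\ge4$ are separate coordinates of the initial vector, held unchanged until step $t$.
- Its outputs $m\le r-2$ are held unchanged until the end.

Each $M_t$ is then a direct sum of $\Omega'$ and an identity, and it satisfies the hypotheses of Lemma 3.4 with $v=r$. Give each coordinate of the initial vector the value $a_n$, where $n$ is the input that it feeds. The initial vector has squared length $a_0^2+a_2^2+T\mathcal E/c_r$, and the final vector has squared length $a_0^2+a_2^2+T\mathcal E$. Letting $T\to\infty$ gives $\kappa(r)\ge c_r$. ∎

**Corollary 3.6.** For odd $r\ge3$,

$$
\sec^2\frac{\pi}{2r+4}\le\kappa(r)\le\sec^2\frac{\pi}{2r}.
$$

Hence $\kappa(v)>1$ for every $v\geq1$, and $\kappa(v)=1+\pi^2/(4v^2)+O(v^{-3})$ as $v\to\infty$.

**Proof.** Each of the $r+2$ angles is at most $h(c_r)$, and $\Theta_r(c_r,1)=rh(c_r)$. So (20) gives $rh(c_r)\le\pi/2\le(r+2)h(c_r)$. Now use $c_r=\sec^2h(c_r)$ and the monotonicity of $\kappa$. ∎

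**Remark 3.7.** The feedthrough $(A_i^{\mathrm{SS}})_{\mathcal C}$ in Steentjes et al. (2020) cannot be removed by a better construction. By part 1 of Theorem 3.5, setting it to zero can cost an arbitrarily large factor. The loss is specific to output feedback: if $H$ is injective, then $u=Fx$ has speed one and achieves $\gamma$ by (6) and (8).

### 3.5 Controller construction

**Algorithm 3.8.** Let a strictly causal plant, a solution of (3)–(5) and a speed $v>1$ be given. Take $c=c_r$ if $v$ is an odd integer $r$, and $c=\lceil(v+1)/(v-1)\rceil$ otherwise.

1. At each vertex, compute the corresponding rows of $F$ and $K_{\mathrm o}$ from $X_i$, $Y_i$ and the models of the vertex and its neighbours.
2. For a filter length $n$, minimize the $\mathscr H_2$ norm of (12) over the coefficients $Q(0),\dots,Q(n)$ allowed in (11). This is a linear least-squares problem.
3. Increase $n$ until the norm is less than $\sqrt c\,\gamma$, and return the controller (10), (11).

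Propositions 3.1–3.3 show that the algorithm terminates. For an integer speed $r$, the controller runs without algebraic loops. Each vertex computes $\nu_i$ and $\hat x_i$, sends $\hat x_i$ to its neighbours in the first round, and forwards residuals during all $r$ rounds. We do not claim a bound on $n$ or on the message size, and step 2 is a global computation.

## 4. Numerical examples

For odd $r\ge5$, condition (21) reads $c/\mu-1=4(\mu-1)$. With $\mu=1+t^2$ this gives

$$
\kappa(r)=(1+t^2)(1+4t^2),
$$

where $t>0$ solves

$$
2\arctan t+4\arctan 2t+(r-4)\arctan\big(t\sqrt{5+4t^2}\big)=\frac\pi2 .
$$

For $r=3$, equations (20) and (21) give $\mu\approx1.040$ and $c_3/\mu\approx1.187$.

**Table 1.** Worst-case price of $r$ rounds per sample for strictly causal plants.

| $r$ | $\kappa(r)$ | Excess of the norm over $\gamma$ |
|---|---|---|
| 1 | $\infty$ | unbounded |
| 2 | between $4/3$ and $3$ | at most 74% |
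| 3 | $\approx1.23$ | at most 11.2% |
| 5 | $\approx1.087$ | at most 4.3% |
| 7 | $\approx1.045$ | at most 2.3% |

The oscillator networks of Steentjes et al. (2020) are strictly causal, and those authors report that $\gamma=10$ is feasible on cycles with up to $10^4$ vertices. Given that result, these networks admit loop-free controllers with norm below $11.2$ using three rounds per sample, and below $10.3$ using seven. Passing a measurement across the largest cycle would take $5000$ rounds.

## 5. Conclusions

For strictly causal plants, the distributed $\mathscr H_2$ LMIs also certify controllers with finite communication speed, up to a factor that depends only on that speed. The factor is finite exactly when communication is faster than the plant. In squared norm it is of order $1/(v-1)$ near this threshold and equals $1+\pi^2/(4v^2)+O(v^{-3})$ at high speed. We determined it exactly for every odd number $r\ge3$ of rounds. Its exact value at the other speeds $v>1$ remains open, as does the question whether the same guarantees hold with controller order and message size independent of the network size.

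## Appendix A. Neutral supply functions on a path

The following lemma adapts the converse result of Jokić and Nakić (2019) for acyclic networks to the inequalities (4) and (5). It does not require strict causality.

**Lemma A.1.** Let $G$ be the path $1,\dots,L$, and let $X_i,Y_i$ be given.

- Suppose that the sum of the left sides of (4) is negative definite on the variables admitted there that satisfy $d=0$ and $s_{ij}=o_{ji}$. Then (4) holds for some neutral $\sigma$ and some $\alpha_i>0$.
- Suppose that the sum of the left sides of (5), with $\beta_i=0$, is negative definite on the variables admitted there that satisfy $\tilde o_{ij}=\tilde s_{ji}$. Then (5) holds for some neutral $\tilde\sigma$ and some $\beta_i>0$.

**Proof.** We use Finsler's lemma: a quadratic form that is negative definite on $\ker S$ becomes negative definite after subtracting $\tau|S\,\cdot\,|^2$ with $\tau$ large.

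Let $a_i=(x_i,s_i)$ range over the subspace admitted in (4), and let $q_i(a_i)$ be the left side at $d_i=0$. For $i<L$, put $\omega_i=(s_{i,i+1},o_{i,i+1})$ and $\omega_i'=(o_{i+1,i},s_{i+1,i})$. These are linear in $a_i$ and $a_{i+1}$, respectively. Let $\omega_L$ and $\omega_L'$ be empty. For suitable $\epsilon,\tau>0$, the form

$$
\sum_{i=1}^L\big(q_i(a_i)+\epsilon|a_i|^2-\tau|\omega_i-\omega_i'|^2\big)
$$

is negative definite.

Take its first $i$ summands, replace $\omega_i'$ by a free variable $\omega$, and let $f_i(\omega)$ be the maximum over $a_1,\dots,a_i$. The maximized form is negative definite at $\omega=0$, so $f_i$ is a finite quadratic form. Also $f_L=0$, and we set $f_0=0$. Choosing $\omega=\omega_i$ gives

$$
q_i(a_i)+\epsilon|a_i|^2\le f_i(\omega_i)-f_{i-1}(\omega_{i-1}').
$$

Thus $\sigma_{i,i+1}(s,o)=f_i(s,o)$ and $\sigma_{i+1,i}(s,o)=-f_i(o,s)$ are neutral and satisfy (4) for $d_i=0$. By Finsler's lemma, (4) holds for all $d_i$ when $\alpha_i$ is large.

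The same argument with $a_i=(p_i,\tilde o_i,\zeta_i)$ gives (5) for $\beta_i=0$. Since the inequality is strict, it persists for small $\beta_i>0$. ∎

## References

Bamieh, B. and Voulgaris, P.G. (2005). A convex characterization of distributed control problems in spatially invariant systems with communication constraints. *Systems & Control Letters*, 54(6).

Chandra, R.S., Langbort, C., and D'Andrea, R. (2009). Distributed control design with robustness to small time delays. *Systems & Control Letters*, 58(4).

Farhood, M., Di, Z., and Dullerud, G.E. (2015). Distributed control of linear time-varying systems interconnected over arbitrary graphs. *International Journal of Robust and Nonlinear Control*, 25(2).

Ho, Y.-C. and Chu, K.-C. (1972). Team decision theory and information structures in optimal control problems, Part I. *IEEE Transactions on Automatic Control*, 17(1).

Jokić, A. and Nakić, I. (2019). On structured Lyapunov functions and dissipativity in interconnected LTI systems. arXiv:1905.05854.

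Lamperski, A. and Doyle, J.C. (2015). The $\mathcal H_2$ control problem for quadratically invariant systems with delays. *IEEE Transactions on Automatic Control*, 60(7). arXiv:1312.7724.

Lamperski, A. and Lessard, L. (2015). Optimal decentralized state-feedback control with sparsity and delays. *Automatica*, 58.

Langbort, C., Chandra, R.S., and D'Andrea, R. (2004). Distributed control design for systems interconnected over an arbitrary graph. *IEEE Transactions on Automatic Control*, 49(9).

Parrott, S. (1978). On a quotient norm and the Sz.-Nagy–Foiaş lifting theorem. *Journal of Functional Analysis*, 30(3).

Paulsen, V. (2002). *Completely Bounded Maps and Operator Algebras*. Cambridge University Press.

Rotkowitz, M. and Lall, S. (2006). A characterization of convex problems in decentralized control. *IEEE Transactions on Automatic Control*, 51(2).

Shin, S., Lin, Y., Qu, G., Wierman, A., and Anitescu, M. (2023). Near-optimal distributed linear-quadratic regulator for networked systems. *SIAM Journal on Control and Optimization*, 61(3).

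Simon, B. (1983). Semiclassical analysis of low lying eigenvalues, I. *Annales de l'Institut Henri Poincaré A*, 38(3).

Steentjes, T.R.V., Lazar, M., and Van den Hof, P.M.J. (2020). Scalable distributed and decentralized $\mathscr H_2$ controller synthesis for interconnected linear discrete-time systems. arXiv:2001.04875.

Vamsi, A.S.M. and Elia, N. (2016). Optimal distributed controllers realizable over arbitrary networks. *IEEE Transactions on Automatic Control*, 61(1).

Wang, Y.-S., Matni, N., and Doyle, J.C. (2019). A system level approach to controller synthesis. *IEEE Transactions on Automatic Control*, 64(10). arXiv:1610.04815.

Zhou, C. and Matias, J. (2026). Spatiotemporal response decay for near-optimal distributed LQR via System Level Synthesis. arXiv:2610.11699.
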